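# Limits of Stabilizing Systems of Linear Equations by Column Selection

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When the columns of a real $m\times n$ matrix $A$ are nearly dependent, the minimal least squares solution $A^+b$ can be extremely sensitive to the data. Pereyra [12] proposed to replace $A$ by its projection on the span of some of its own columns. The columns are to be chosen so that the solution becomes stable while the model is changed as little as possible. We study this proposal in the Euclidean norm.

DEFINITION. A matrix $E$ is *$\varepsilon,\delta$-stable with respect to $b$* if $E^+b\neq0$ and
$$\|F^+b-E^+b\|\le\varepsilon\|E^+b\|$$
for every $F$ of the same rank as $E$ with $\|F-E\|\le\delta\|E\|$.

PROBLEM I [12]. Among the sets $B$ of linearly independent columns of $A$ for which $\tilde A=BB^+A$ is $\varepsilon,\delta$-stable with respect to $b$, find one that minimizes $\|A-\tilde A\|$.

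We call $\tilde A$ a *column model*. Borrowing Pereyra's word, we call $\|A-\tilde A\|/\|A\|$ its *violence*. We assume throughout that $0<\varepsilon<1$. The least violence of an $\varepsilon,\delta$-stable column model is written $\rho(\delta)$, with $\rho(\delta)=\infty$ if there is no such model.

The algorithm of [12] admits columns one at a time, by means of an error bound containing $\delta$ times the *square* of the condition number of $B$. One may hope that a sharper bound, or a better search, would come much closer to $\rho(\delta)$. We shall determine how much closer one can come in polynomial time, for small tolerances and up to a factor $O(n^2)$, assuming $\mathrm P\ne\mathrm{NP}$.

The answer should not depend on borderline cases. We therefore allow the algorithm to deliver stability for a smaller tolerance $\delta'\le\delta$, while its violence is still compared with $\rho(\delta)$. Put
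$$\lambda=\frac\delta\varepsilon,\qquad\lambda'=\frac{\delta'}\varepsilon,\qquad c=\frac{\|A^*b\|}{\|A\|\,\|b\|}.$$
For rational data and parameters we prove the following.

(a) *A lower bound* (Theorem 4.3). Let $0<\gamma\le1$ and $3000\lambda<\min(1,\sqrt{\lambda'/\gamma})$. Among systems with $\gamma/2\le c\le2\gamma$ it is NP-hard to distinguish
$$\rho(\delta)\le300\lambda\qquad\text{from}\qquad\rho(\delta')\ge\tfrac1{10}\sqrt{\lambda'/\gamma}.$$
If $\lambda'\ge4\gamma$, the second alternative may be replaced by $\rho(\delta')=\infty$.

(b) *A matching algorithm* (Theorem 5.3). If $\lambda'\le c/(640n^3)$ and $\delta\ge60\delta'$, one can find in polynomial time an $\varepsilon,\delta'$-stable column model of violence at most
$$3600\,n^2\max\Bigl(1,\frac{\sqrt{\lambda'/c}}{\lambda}\Bigr)\rho(\delta).$$

(c) *An unconditional example* (§6). For every $\lambda<3000^{-2}$ there is a $4\times4$ system with $\rho(\delta)\le300\lambda$ on which the algorithm of [12] leaves violence at least $\sqrt\lambda/10$. This happens for every ordering of the columns, and it persists if the error bound is replaced by an exact stability test. Every stable truncation of the singular value decomposition has violence at least $\sqrt\lambda/10$ as well.

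In particular, let $\varepsilon$ be fixed, $c\ge1/2$, $\delta$ small, and $\delta'=\delta^a$ with $a>1$. If $\mathrm P\neq\mathrm{NP}$, the best approximation factor attainable in polynomial time is $\delta^{-\max(0,\,1-a/2)}$, up to powers of $n$ (Corollary 5.4). A factor polynomial in $n$ alone becomes possible exactly when the tolerance is squared. Thus the square in Pereyra's bound can sometimes be avoided by a good choice of columns, but no efficient method can be relied on to find that choice.

Column selection for nearly rank deficient problems was developed by Golub, Klema and Stewart [5] and through rank revealing factorizations [6, 7]. For a prescribed number of columns, these factorizations approximate the best smallest singular value and the best residual within factors depending only on the dimensions. Çivril and Magdon-Ismail [2], Shitov [14], and Ipsen and Saibaba [8] prove NP-hardness for criteria of this kind, which involve no right hand side. The gap in (a), in contrast, is not bounded by any function of the dimensions.

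Hardness is also known for sparse least squares [10, 11] and, with arbitrarily large factors, for column selection under partition constraints [1], under various complexity hypotheses. Those problems limit the number of columns, whereas Problem I does not. We know of no earlier result on the complexity of Problem I.

Several of our tools are borrowed. The estimates of §3 are versions of those of Wedin [16] and van der Sluis [15]. Detecting a subset sum by the vanishing of a generalized Vandermonde determinant is an idea found in Khachiyan [9] and Erickson [3]. Lemma 5.1 is a local maximum volume argument in the manner of [6, 13].

## 2. Notation and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ the Frobenius norm, and $E^*$ the transpose. Polynomial time refers to the bit length of all the rational data, tolerances included.

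DEFINITIONS. For a matrix $E$ and the given $b$, put $x=E^+b$ and $r=b-Ex$. We define:

(a) $\sigma(E)$, the least nonzero singular value, and $pk(E)=\|E\|/\sigma(E)$;

(b) the *sensitivity*
$$K(E)=pk(E)\max\Bigl(1,\frac{\|r\|}{\sigma(E)\|x\|}\Bigr),$$
with $K(E)=\infty$ if $x=0$;

(c) for a set $S$ indexing independent columns $a_j$ of $A$: their span $W_S$, the orthogonal projection $P_S$ on it, the model $\tilde A_S=P_SA$, its violence $V(S)$, and $K(S)=K(\tilde A_S)$.

Stability, $K$, $V$ and $c$ do not change when $A$ or $b$ is multiplied by a positive number. We shall use two elementary properties.

(d) Since $\sigma(E)\|x\|\le\|Ex\|\le\|b\|$ and $\|r\|\le\|b\|$, we have for $x\ne0$
$$\frac{\|r\|}{\|Ex\|}\le K(E)\le\frac{\|E\|\,\|b\|}{\sigma(E)^2\|x\|}.\tag{2.1}$$

(e) For nonempty $S$,
$$\sigma(\tilde A_S)=\min_{0\ne y\in W_S}\frac{\|A^*y\|}{\|y\|},\qquad\|\tilde A_S^+b\|=\max_{0\ne y\in W_S}\frac{|y^*b|}{\|A^*y\|}.\tag{2.2}$$

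*Proof.* The range of $\tilde A_S$ is $W_S$, and $\tilde A_S^*y=A^*y$ on $W_S$. This gives the first formula. The vector $x=\tilde A_S^+b$ belongs to $A^*W_S$, and $(A^*y)^*x=y^*P_Sb=y^*b$ for $y\in W_S$. This gives the second. ∎

## 3. Stability and Sensitivity

We first show that $K$ decides stability up to an absolute constant, for finite perturbations.

LEMMA 3.1. *Let $x=E^+b\ne0$, let $F$ have the same rank as $E$, and put $\omega=K(E)\|F-E\|/\|E\|$. If $\omega\le1/5$ then $\|F^+b-x\|\le4\omega\|x\|$. If $\omega\le1/10$ then also $K(F)\le3K(E)$.*

*Proof.* Write $\Delta=F-E$, $\sigma=\sigma(E)$ and $L=\max(1,\|r\|/(\sigma\|x\|))$. Then $\omega=L\|\Delta\|/\sigma$ and $\sigma(F)\ge(1-\omega)\sigma$. Wedin's identity [16], applied to $b$, reads
$$F^+b-x=-F^+\Delta x+F^+F^{+*}\Delta^*r+(I-F^+F)\Delta^*E^{+*}x.$$
Hence
$$\frac{\|F^+b-x\|}{\|x\|}\le\frac\omega{1-\omega}+\frac\omega{(1-\omega)^2}+\omega\le4\omega.$$

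If $\omega\le1/10$, then $\|F\|\le1.1\|E\|$, $\sigma(F)\ge0.9\sigma$ and $\|F^+b\|\ge0.6\|x\|$. The residual for $F$ has norm at most $\|b-Fx\|\le1.1L\sigma\|x\|$. Therefore
$$K(F)\le\frac{1.1^2}{0.9^2\cdot0.6}K(E)\le3K(E).\qquad∎$$

LEMMA 3.2. *If $K(E)\le1/(5\lambda)$ then $E$ is $\varepsilon,\delta$-stable. If $E$ is $\varepsilon,\delta$-stable then $K(E)\le2/\lambda$.*

*Proof.* The first assertion follows from Lemma 3.1, since $\omega\le\delta K(E)\le\varepsilon/5$.

For the second, let $u,v$ be unit singular vectors with $Ev=\sigma u$, where $\sigma=\sigma(E)$. Choose their signs so that $\xi=v^*x\ge0$, and put $q=x/\|x\|$. For $0<h<\sigma$ the matrix
$$F=E-huq^*=E\bigl(I-(h/\sigma)vq^*\bigr)$$
has the same range and null space as $E$, and
$$F^+b=x+\frac{(h/\sigma)\|x\|}{1-(h/\sigma)q^*v}\,v.$$
Stability therefore gives $h/\sigma\le\varepsilon$ whenever $h<\sigma$ and $h\le\delta\|E\|$. As $\varepsilon<1$, it follows that $\delta\,pk(E)\le\varepsilon$.

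If $r\ne0$, take $w=r/\|r\|$ and $F_\pm=E\pm hwv^*$. This replaces the term $\sigma uv^*$ of the singular value decomposition by $(\sigma u\pm hw)v^*$. The rank is preserved, and
$$v^*F_\pm^+b=\frac{\sigma^2\xi\pm h\|r\|}{\sigma^2+h^2}.\tag{3.1}$$
For $h=\delta\|E\|<\sigma$ the two values differ by at least $h\|r\|/\sigma^2$. By stability they differ by at most $2\varepsilon\|x\|$. Together with $\delta\,pk(E)\le\varepsilon$, this gives $\delta K(E)\le2\varepsilon$. ∎

## 4. The Lower Bound

The idea of the construction is as follows. The matrix has one singular value $1$, several of order $s$, and one that is negligible. The vector $b$ has a large component in the last singular direction. A model that retains the singular values of order $s$ then normally has sensitivity of order at least $s^{-2}$.

Suppose, however, that its range is tilted by an angle $\varphi\gg s$ towards the last direction. Then the solution becomes longer, the sensitivity falls to about $1/(s\varphi)$, and the violence is only about $s\varphi$. We shall arrange that a set of columns produces this tilt exactly when it solves a subset sum problem.

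Let $3\le d\le n-1$. Let $t_1,\dots,t_{n-1}$ be distinct positive integers, none larger than a given integer $T$. Put $t_n=M=10nT$. We call a set $S\subset\{1,\dots,n\}$ *exact* if
$$|S|=d,\qquad\sum_{j\in S}t_j=T.$$
Choose rational numbers $\gamma,s,\mu$ with
$$0<\gamma\le1,\qquad0<s\le\tfrac14,\qquad\gamma s^2\le\mu\le\tfrac s2,\tag{4.1}$$
and put
$$p=\lceil\sqrt n\,\rceil,\qquad\zeta=\frac{\gamma s^2}{2M^d},\qquad\eta=\frac{\gamma s^2}{2\mu p}\in\bigl(0,\tfrac12\bigr].$$

On the polynomials of degree at most $d$, introduce the inner product
$$(f,g)=\frac1n\sum_{j=1}^nf(t_j)g(t_j),$$
with norm $\|f\|$, and the functional
$$\Lambda\Bigl(\sum_i\alpha_it^i\Bigr)=\alpha_{d-1}+(T+\eta)\alpha_d.$$
Write $\pi_S=\prod_{j\in S}(t-t_j)$. When $|S|=d$ we have
$$\Lambda(\pi_S)=T+\eta-\sum_{j\in S}t_j.\tag{4.2}$$

Apply the Gram–Schmidt process, without normalization, to
$$1,\ t,\ \dots,\ t^{d-2},\quad t^d-(T+\eta)t^{d-1},\quad t^{d-1}.$$
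The first $d$ of these span the kernel of $\Lambda$. After rational rescaling we obtain an orthogonal basis $f_0,\dots,f_d$ with
$$f_0=1,\qquad s\le\|f_i\|\le2s\quad(0<i<d),\qquad\Lambda(f_i)=0\quad(i<d),\qquad\Lambda(f_d)=\zeta.$$
Since $f_d/\zeta$ is an orthogonal projection of $t^{d-1}$,
$$\|f_d\|\le\zeta M^{d-1}=\frac{\gamma s^2}{2M}.\tag{4.3}$$

Our system is
$$A=\bigl(f_i(t_j)\bigr)_{0\le i\le d,\ 1\le j\le n},\qquad b=\gamma e_0+e_d.\tag{4.4}$$
It is rational and can be computed in polynomial time. Any $d+1$ of its columns are independent, because the nodes are distinct.

Until the end of Lemma 4.2 we divide $A$ by $\sqrt n$. For $y\in\mathbb R^{d+1}$ write $f_y=\sum y_if_i$ and $y'=(y_0,\dots,y_{d-1})$. Then $y$ is orthogonal to $a_j$ if and only if $f_y(t_j)=0$. Moreover
$$\Lambda(f_y)=\zeta y_d,\qquad\|A^*y\|^2=\|f_y\|^2=\sum_iy_i^2\|f_i\|^2\ge\max\bigl(y_0^2,\ s^2\|y'\|^2\bigr).\tag{4.5}$$
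The singular values of $A$ are the numbers $\|f_i\|$, so $\|A\|=1$. Also $c^2=(\gamma^2+\|f_d\|^2)/(1+\gamma^2)$, which gives $\gamma/2\le c\le2\gamma$.

LEMMA 4.1. *If $S$ is exact then $V(S)\le2\mu$ and $K(S)\le30/\mu$.*

*Proof.* By (4.2), $\Lambda(\pi_S)=\eta$. Define $\nu$ by
$$f_\nu=\frac\zeta\eta\,\pi_S=\frac{\mu p}{M^d}\,\pi_S.$$
Then $\nu_d=1$ and $W_S=\nu^\perp$.

At the last node,
$$M^d\ge\pi_S(M)\ge M^d(1-T/M)\ge0.9M^d.$$
At every other node, $|\pi_S(t_j)|\le T^d\le M^d/(100n)$. Consequently
$$0.9\frac{\mu p}{\sqrt n}\le\|f_\nu\|\le1.01\frac{\mu p}{\sqrt n},\qquad|\nu_0|=|(f_\nu,1)|\le1.01\frac{\mu p}n.$$
Using $n\ge4$, (4.1) and (4.3), we get
$$0.9\mu\le\|f_\nu\|\le2\mu,\qquad\nu_0^2\le\tfrac13\|f_\nu\|^2,\qquad\|f_d\|\le\tfrac1{10}\|f_\nu\|.$$
Thus the terms with $0<i<d$ supply at least half of $\|f_\nu\|^2$ in (4.5). With $\nu^\circ=(0,\nu_1,\dots,\nu_{d-1},0)$, it follows that
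$$\frac{\|f_\nu\|}{2\sqrt2\,s}\le\|\nu^\circ\|\le\|\nu'\|\le\frac{\|f_\nu\|}s\le1.\tag{4.6}$$

The violence is $\|A^*\nu\|/\|\nu\|\le\|f_\nu\|\le2\mu$.

For $y\in W_S$ we have $|y_d|\le\|\nu'\|\|y'\|\le\|y'\|$. Hence (2.2) and (4.5) give $\sigma(\tilde A_S)\ge s/\sqrt2$.

Now take $y=\nu^\circ-\|\nu^\circ\|^2e_d$, which lies in $W_S$. It satisfies $|y^*b|=\|\nu^\circ\|^2$ and $\|A^*y\|\le2s\|y\|\le2\sqrt2\,s\|\nu^\circ\|$. By (2.2) and (4.6),
$$\|\tilde A_S^+b\|\ge\frac{\|f_\nu\|}{8s^2}.$$
Since $\|b\|\le\sqrt2$, (2.1) yields $K(S)\le16\sqrt2/\|f_\nu\|\le30/\mu$. ∎

LEMMA 4.2. *Let $1\le|S|\le d+1$, with $S$ not exact. Then $K(S)>1/(2\gamma)$. If moreover $|S|\ge2$ and $\|\tilde A_S\|\ge\|A\|/2$, then*
$$K(S)\ge\frac1{24\gamma s^2}.$$

*Proof.* If $|S|=d+1$ then $\tilde A_S=A$ and $K(S)\ge1/\|f_d\|$. Both assertions follow from (4.3).

Otherwise put $\pi=\pi_S$ if $|S|=d$, and $\pi=t^{d-1-|S|}\pi_S$ if $|S|<d$. In the first case $|\Lambda(\pi)|\ge1/2$, by (4.2) and the integrality of the data. In the second case $\Lambda(\pi)=1$. In both cases $\|\pi\|\le M^d$.

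Define $\nu$ by $f_\nu=\zeta\pi/\Lambda(\pi)$. Then $\nu\perp W_S$, $\nu_d=1$ and $\|f_\nu\|\le\gamma s^2$. By (4.5), $\|\nu'\|\le\gamma s\le1/4$. Every $y\in W_S$ therefore has $|y_d|\le\gamma s\|y'\|$, and so
$$|y^*b|\le\gamma|y_0|+\gamma s\|y'\|\le\min\bigl(2\gamma\|A^*y\|,\ \tfrac54\gamma\|y\|\bigr).$$
It follows that $\|\tilde A_S^+b\|\le2\gamma$ and $\|P_Sb\|\le5\gamma/4$. The residual satisfies
$$\|r\|\ge\frac{|\nu^*b|}{\|\nu\|}\ge\frac{3/4}{9/8}=\frac23.$$
By (2.1), $K(S)\ge8/(15\gamma)>1/(2\gamma)$.

If $|S|\ge2$, then $W_S$ contains a nonzero $y$ with $y_0=0$, so $\sigma(\tilde A_S)\le2s$. If also $\|\tilde A_S\|\ge1/2$, then
$$K(S)\ge\frac{(1/2)(2/3)}{(2s)^2\cdot2\gamma}=\frac1{24\gamma s^2}.\qquad∎$$

The two lemmas lead to our principal result.

THEOREM 4.3. *Let $0<\varepsilon<1$, $0<\delta'\le\delta$ and $0<\gamma\le1$ be rational, with*
$$3000\lambda<\min\bigl(1,\sqrt{\lambda'/\gamma}\bigr).\tag{4.7}$$
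*Then $s$ and $\mu$ can be chosen in polynomial time so that the system (4.4) has these properties:*

*(i) Every exact set gives an $\varepsilon,\delta$-stable model of violence at most $300\lambda$.*

*(ii) Any other set that gives an $\varepsilon,\delta'$-stable model has violence at least $\frac1{10}\sqrt{\lambda'/\gamma}$. If $\lambda'\ge4\gamma$, there is no such set.*

*Consequently, for rational systems with $\gamma/2\le c\le2\gamma$, it is NP-hard to distinguish $\rho(\delta)\le300\lambda$ from $\rho(\delta')\ge\frac1{10}\sqrt{\lambda'/\gamma}$, or from $\rho(\delta')=\infty$ when $\lambda'\ge4\gamma$. The parameters may be fixed or be part of the input, and the dimensions of the systems in the reduction do not depend on them.*

*Proof.* Put $\mu=150\lambda$. If $\lambda'\ge4\gamma$, take $s=1/4$. Otherwise take a rational $s$ with
$$\tfrac1{10}\sqrt{\lambda'/\gamma}\le s\le\tfrac18\sqrt{\lambda'/\gamma}.$$
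In both cases $s\le1/4$ and $\gamma s^2\le\lambda'/64\le\mu$, while (4.7) gives $\mu\le s/2$. Thus (4.1) holds.

For an exact set, Lemma 4.1 gives $V(S)\le300\lambda$ and $K(S)\le1/(5\lambda)$. Lemma 3.2 proves (i).

Let $S$ be any other set. If $\lambda'\ge4\gamma$, then $K(S)>1/(2\gamma)\ge2/\lambda'$, and the model is not $\varepsilon,\delta'$-stable. If $\lambda'<4\gamma$, suppose that $V(S)<s$. The second singular value of $A$ is at least $s\|A\|$, so $|S|\ge2$. Also $\|\tilde A_S\|\ge\|A\|/2$. Lemma 4.2 gives $K(S)\ge64/(24\lambda')>2/\lambda'$, and again the model is not $\varepsilon,\delta'$-stable. This proves (ii).

It remains to show that deciding the existence of an exact set is NP-hard. The subset sum problem asks whether some of the positive integers $w_1,\dots,w_d$ add up to a given positive integer $w$. It is NP-complete [4], and we may assume $d\ge3$ and $w\le\sum w_i$. Put $L=1+\sum w_i$ and $n=2d+1$. Take as $t_1,\dots,t_{2d}$ the numbers
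$$3^iL,\quad3^iL+w_i\qquad(1\le i\le d),$$
and let $T=w+L\sum_{i=1}^d3^i$.

Reduction modulo $L$ shows that, in a subset with sum $T$, the chosen $w_i$ add up to $w$. Uniqueness of ternary expansions then shows that the subset contains exactly one number from each pair. Conversely, each solution of the subset sum problem gives such a subset. So exact sets exist if and only if that problem is solvable. ∎

Observe that every column of (4.4) is within $2s\sqrt n$ of $e_0$. When $s\sqrt n$ is small, the columns are highly correlated and have nearly unit length. The difficulty is therefore not caused by badly scaled columns.

## 5. The General Case. A Matching Upper Bound

We now let $A$ and $b$ be arbitrary and show that the gap in Theorem 4.3 has the right dependence on the parameters.

LEMMA 5.1. *Given rational $A$ and $\tau>0$, one can find in polynomial time a set $S$, possibly empty, whose columns $B$ are independent and satisfy:*

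*(i) $\|B^+\|\le1/\tau$;*

*(ii) $\|(I-P_S)a_j\|\le2\sqrt n\,\tau$ for all $j$, and hence $\|A-\tilde A_S\|_F\le2n\tau$;*

*(iii) the entries of $B^+A$ have modulus at most $\sqrt2$.*

*Proof.* Put $\theta=2n\tau^2$ and $\Phi(S)=\det(B^*B)/\theta^{|S|}$, with $\Phi(\emptyset)=1$. Starting from the empty set, add, delete or exchange a column as long as this more than doubles $\Phi$. Since $\Phi\le\max(1,\|A\|^2/\theta)^n$, the number of steps is polynomial.

Consider the final set. Deleting column $i$ multiplies $\Phi$ by $\theta[(B^*B)^{-1}]_{ii}$. Thus $\|B^+\|_F^2\le2n/\theta$, which gives (i). Adding $a_j$ multiplies $\Phi$ by $\|(I-P_S)a_j\|^2/\theta$, which gives (ii). Replacing column $i$ by $a_j$ multiplies $\Phi$ by at least $(B^+a_j)_i^2$, because projection on $W_S$ does not increase volume. This gives (iii). ∎

This choice ignores $b$, and the resulting solution may be too short for relative stability. One further column repairs the defect.

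LEMMA 5.2. *Let $\|A\|=\|b\|=1$, $c>0$ and $8n^2\tau^2\le1$. Let $S$ satisfy (i)–(iii) of Lemma 5.1. Then $S$, or some independent set $S\cup\{j\}$, has sensitivity at most*
$$\max\Bigl(\frac2{c\tau^2},\ \frac{45n^3}c\Bigr).$$

*Proof.* Write $P=P_S$, $W=W_S$ and $x=\tilde A_S^+b$. By (i),
$$\|A^*w\|\ge\tau\|w\|\qquad(w\in W).\tag{5.1}$$
If $\|x\|\ge c/2$, then (2.1) and (2.2) give $K(S)\le2/(c\tau^2)$.

Suppose that $\|x\|<c/2$. Then $\|A^*Pb\|\le\|Pb\|\le\|x\|<c/2$, so $\|A^*(I-P)b\|>c/2$. For some $j$ the vector $z=(I-P)a_j$ therefore satisfies
$$|z^*b|\ge\frac c{2\sqrt n}.$$
In particular $S'=S\cup\{j\}$ is independent.

Choose $w\in W$ so that $y=z+w$ has $A^*y\perp A^*W$, and put $\beta=\|A^*y\|$. By orthogonality and (ii),
$$\max(\beta,\|A^*w\|)\le\|A^*z\|\le2n\tau\|z\|\le4n^{3/2}\tau^2.\tag{5.2}$$
Hence $|w^*b|=|(A^*w)^*x|\le2n^{3/2}\tau^2c\le c/(4\sqrt n)$. It follows that $|y^*b|\ge c/(4\sqrt n)$, and by (2.2)
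$$\|\tilde A_{S'}^+b\|\ge\frac c{4\sqrt n\,\beta}.\tag{5.3}$$

From (5.1) and (5.2) we have $\|w\|\le2n\|z\|$, so $\|y\|^2\le5n^2\|z\|^2$. By (iii), $z=Av$ for a vector $v$ with $\|v\|^2\le2n$. Thus $\|z\|^2=y^*z\le\beta\sqrt{2n}$, and
$$\|y\|^2/\beta\le5n^2\sqrt{2n}.\tag{5.4}$$

Every vector of $W_{S'}$ has the form $w'+\alpha y$ with $w'\in W$. By (5.1), the Cauchy–Schwarz inequality and $A^*y\perp A^*w'$,
$$\|w'+\alpha y\|^2\le\Bigl(\frac1{\tau^2}+\frac{\|y\|^2}{\beta^2}\Bigr)\|A^*(w'+\alpha y)\|^2.$$
The factor in parentheses therefore bounds $\sigma(\tilde A_{S'})^{-2}$. Combining (2.1) with (5.2)–(5.4), we obtain
$$K(S')\le\frac{4\sqrt n}c\Bigl(\frac\beta{\tau^2}+\frac{\|y\|^2}\beta\Bigr)\le\frac{16n^2+20\sqrt2\,n^3}c\le\frac{45n^3}c.\qquad∎$$

THEOREM 5.3. *Given rational $A$, $b$, $0<\varepsilon<1$ and $\delta'>0$ with $\lambda'\le c/(640n^3)$, one can find in polynomial time an $\varepsilon,\delta'$-stable column model whose violence $V$ satisfies*
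$$V\le18n\sqrt{\lambda'/c}\tag{5.5}$$
*and, for every $\delta\ge60\delta'$,*
$$V\le3600\,n^2\max\Bigl(1,\frac{\sqrt{\lambda'/c}}\lambda\Bigr)\rho(\delta).\tag{5.6}$$

*Proof.* Choose a rational $\tau_0$ with $\|A\|\le\tau_0\le2\|A\|$. Compute the set $S_\tau$ of Lemma 5.1 for $\tau=\tau_0,\tau_0/2,\tau_0/4,\dots$. Stop when $\tau\le\lambda'\tau_0/2$ and $S_\tau$ spans the range of $A$. The latter condition holds as soon as $2n\tau<\sigma(A)$. Since $\log pk(A)$ is polynomially bounded in the bit length, so is the number of values of $\tau$.

The *candidates* are the sets $S_\tau$ and their independent extensions by one column. For each candidate with nonzero solution, compute a number $\hat K$ between $K$ and $2K$. This requires only rational pseudoinverses and approximations of norms. Retain the candidate if $\hat K\le1/(5\lambda')$. Return the retained candidate with the least $\|A-\tilde A_S\|_F$.

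By Lemma 3.2, every retained candidate is $\varepsilon,\delta'$-stable. Every candidate with $K\le1/(10\lambda')$ is retained. For the analysis we scale so that $\|A\|=\|b\|=1$.

The number $\tau_*=\sqrt{20\lambda'/c}$ lies between $\lambda'$ and $1$. Some $\tau$ in the list therefore satisfies $\tau_*\le\tau<2\tau_*$, and then $8n^2\tau^2\le640n^2\lambda'/c\le1$. Lemma 5.2 supplies a candidate with $K\le1/(10\lambda')$ and
$$\|A-\tilde A_S\|_F\le2n\tau\le18n\sqrt{\lambda'/c}.$$
This proves (5.5). It also proves (5.6) when $\rho=\rho(\delta)\ge\lambda/(200n)$.

Suppose that $\rho<\lambda/(200n)$. Let $E$ be an optimal model for $\delta$, and let $k$ be its rank. Lemma 3.2 gives $1\le K(E)\le2/\lambda$. Thus $\rho<1/100$ and $\|E\|\ge1/2$. If $\rho=0$, then $E=A$ is the model of the last $S_\tau$. That set is retained, and $V=0$.

If $\rho>0$, then $A$ has rank greater than $k$, and its $(k+1)$st singular value is at most $\rho$. By Lemma 5.1(i), $|S_\tau|\le k$ for every $\tau>\rho$. The list cannot stop at such a value, so it contains a $\tau$ with $\rho<\tau\le2\rho$. The model $F$ of this $S_\tau$ satisfies $\|A-F\|_F\le4n\rho$, whence $\|F-E\|\le5n\rho$ and
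$$\frac{\|F-E\|}{\sigma(E)}\le K(E)\frac{\|F-E\|}{\|E\|}\le\frac{20n\rho}\lambda\le\frac1{10}.$$
So $F$ has rank at least $k$, and hence exactly $k$. Lemma 3.1 gives $K(F)\le6/\lambda\le1/(10\lambda')$. The candidate is retained, and $V\le4n\rho$. ∎

COROLLARY 5.4. *Fix rational $0<\varepsilon<1$ and $a>1$, and put $\vartheta=\max(0,1-a/2)$. Consider rational inputs with*
$$c\ge\tfrac12,\qquad\delta'=\delta^a\le\min\Bigl(\frac\delta{60},\frac\varepsilon{1280n^3}\Bigr).$$
*An $\varepsilon,\delta'$-stable column model of violence $O(n^2\delta^{-\vartheta})\,\rho(\delta)$ can be found in polynomial time. If $a<2$ and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm attains a factor $q(n)\delta^{-\vartheta'}$ with $q$ a polynomial and $\vartheta'<\vartheta$.*

*Proof.* The first assertion follows from (5.6), since $\sqrt{\lambda'/c}/\lambda\le\sqrt2\,\delta^{a/2-1}$.

For the second, use Theorem 4.3 with $\gamma=1$ and $\delta=2^{-l}$, where $l$ and $al$ are integers. A sufficiently large $l=O(\log n)$ ensures (4.7), the restrictions above, and
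$$300\lambda\,q(n)\delta^{-\vartheta'}<\sqrt{\lambda'}/10.$$
If an exact set exists, the supposed algorithm must then return one. Checking its output decides the subset sum problem. ∎

Our upper and lower bounds differ by a factor $O(n^2)$, and we do not determine the best power of $n$.

## 6. Applications

### (a) *Procedures That Admit One Column at a Time*

Let $\lambda<3000^{-2}$. Apply Theorem 4.3 with $\delta'=\delta$, $\gamma=1$ and
$$d=3,\qquad n=4,\qquad(t_1,t_2,t_3)=(1,2,3),\qquad T=6.$$
We obtain a $4\times4$ system with $\sqrt\lambda/10\le s\le\sqrt\lambda/8$. Its first three columns give a stable model of violence at most $300\lambda$.

Here $\|A\|=2$. Every nonzero column model contains a column of $A$, so it has norm at least $1=\|A\|/2$. By Lemmas 4.2 and 3.2, *no pair of columns gives a stable model*. A procedure that adds one column at a time and keeps its model stable must therefore stop with at most one column. Its violence is then at least $s\ge\sqrt\lambda/10$, whatever the ordering and however sharp the stability test.

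The particular test of [12] behaves in the same way. Its bound, formula (5.7) of that paper, is at least $\delta\,pk(B)^2$. For a pair of our columns, the first row gives $\|B\|\ge\sqrt2$, and the vector $(1,-1)$ gives $\sigma(B)\le4s$. Thus $\delta\,pk(B)^2\ge\delta/(8s^2)\ge8\varepsilon$, and the pair is rejected.

Truncating the singular value decomposition does no better. At rank one the violence is at least $s$. At rank four the model is $A$, which is unstable by Lemma 4.2. At ranks two and three the range is orthogonal to $e_3$. The proof of Lemma 4.2 then applies with $\nu=e_3$ and gives $K\ge1/(24s^2)>2/\lambda$.

All these methods miss the optimum of Problem I by a factor of at least $1/(3000\sqrt\lambda)$. This factor is unbounded although the dimensions are fixed.

### (b) *Unrestricted Modifications of the Model*

If $T=6$ is replaced by $T=7$ above, there is no exact set, and $\rho(\delta)\ge\sqrt\lambda/10$. The square root in (5.5) is therefore necessary even with unlimited computation. It disappears when we are free to modify $A$ in any way.

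PROPOSITION 6.1. *Let $A\ne0$, $b\ne0$ and $\lambda\le1/15$. There is a matrix $F$, $\varepsilon,\delta$-stable with respect to $b$, with $\|F-A\|\le30\lambda\|A\|$.*

*Proof.* Let $\|A\|=1$ and $\tau=15\lambda$. Obtain $E$ from $A$ by discarding the singular values smaller than $\tau$. Use the notation of Lemma 3.2 for $E$, so that $\sigma\ge\tau$ and $\xi\ge0$. If $r=0$, then $K(E)\le1/\tau$ and we take $F=E$.

Otherwise take $F=E+\tau wv^*$. Then $\|F-A\|\le2\tau$, $\|F\|\le\sqrt2$ and $\sigma(F)\ge\sigma$. The residual for $F$ has norm at most $\|b-Fx\|\le\|r\|+\tau\xi$. By (3.1),
$$\|F^+b\|\ge\frac{\sigma^2\xi+\tau\|r\|}{2\sigma^2}\ge\frac{\tau(\|r\|+\tau\xi)}{2\sigma^2}.$$
Hence $K(F)\le2\sqrt2/\tau\le1/(5\lambda)$, and Lemma 3.2 applies. ∎

Both this modification and the exact sets of §4 gain relative stability by lengthening the solution. Problem I permits this. Whether such a solution is useful in a given application is a separate question, which its two criteria do not address.
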